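# Exponential Oscillation and P-Completeness in One-Lock Acquisition Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the acquisition game of Singh and Kavitha, in which agents control Poisson search clocks without seeing each other's progress. Its equilibrium thresholds have a closed form when all agents are equally fast. We determine how far this simplicity extends to unequal speeds, for one lock. With $n$ agents whose speeds differ by a factor of at most $\kappa$, the thresholds are piecewise affine in the logarithm of the search cost, and the worst-case number of pieces is $\min\{2^n,\kappa\}$ up to a factor polynomial in $n$. With exponentially different speeds, the probability that the lock is acquired can alternate between almost one and almost zero at $2^{n-1}$ increasing costs, although the equilibrium is unique throughout. Such speeds also let the game evaluate any Boolean circuit, so approximating this probability at the exact equilibrium is P-hard. For games in which one agent is certain to search until the deadline, the problem is P-complete. For these games we also find the sharp speed ratios up to which a higher cost always reduces search: $2$ for individual thresholds and $3+2\sqrt2$ for the acquisition probability.

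## I. Introduction

We consider the partial information games introduced by Kavitha, Maheshwari and Altman [2] and extended by Singh and Kavitha [1]. Several agents pay to search for a lock, and the first to contact it is rewarded. An agent learns whether the lock is still available only when it makes contact.

Two agents are treated in [2]. In [1], for any number of agents and ordered locks, it is shown that time-threshold policies suffice for best responses, and an equilibrium is described by a system of equations for the thresholds. That system is solved in closed form for agents of equal speed. In the numerical examples of [1], which also have equal speeds, no threshold increases with the search cost. Each agent has only a speed and a reward, and it feels its rivals only through their total effort. One might therefore expect similar formulas and similar monotonicity for unequal speeds. We show that both fail already for one lock, and we measure the failure by the ratio of the speeds.

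Other work on races with private information, such as [3], [4], studies the structure of two-firm equilibria. Equilibrium computation is PPAD-hard in discrete Tullock contests with agent-specific menus and costs [5]. Exponentially many parametric breakpoints are known for linear programs [6] and for Wardrop equilibria [7], where a constraint matrix or a network is available to carry the construction. The present game has two numbers per agent, and we know of no earlier complexity lower bound for it. We borrow two ideas. Helmbold and Mayr [8] encoded circuits in two-machine list scheduling, where the load difference follows the maps $z\mapsto|z-w|$; Lemma 7 is a version of this idea. Deriving depth bounds from a count of pieces follows [9], [10].

Our approach is to view the equilibrium as a concave curve that bends each time it meets the line of an agent. An agent that is faster than all its remaining rivals together over-reacts to a change in cost, and so reverses the incentive of those who stop later. The set of such agents controls the stopping order up to polynomially many possibilities, which gives the upper bound. Nesting the reversals gives the lower bounds.

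## II. Problem statement

There are $n\ge2$ agents, one lock and a deadline $T>0$. Agent $i$ has speed $\beta_i>0$ and reward $c_i>0$. The search cost $\nu>0$ is common to all agents. The *speed ratio* is $\max_i\beta_i/\min_i\beta_i$.

**Information and actions:** An agent observes nothing before its own contact. It chooses a measurable rate $a_i:[0,T]\to[0,\beta_i]$ for its Poisson clock, and the clocks are independent. Write $\bar a_i(t)=\int_0^ta_i$. The *threshold policy* with threshold $\theta$ uses rate $\beta_i$ until $\theta$ and rate $0$ afterwards.

**Rewards/Costs:** As in [1], the utility of agent $i$ is
$$\phi_i=\int_0^T f_i(t)\,a_i(t)e^{-\bar a_i(t)}\,dt,\qquad f_i(t)=c_ie^{-\sum_{j\ne i}\bar a_j(t)}-\nu. \tag{1}$$

**Equilibrium thresholds:** Put $b=\ln\nu$, and call $L_i=\ln c_i$ the *level* of agent $i$. The thresholds of [1, Theorem 7] are $\theta_i\wedge T$, where
$$\theta_i=\inf\Big\{t\ge0:\ b+\sum_{j\ne i}\beta_j(t\wedge\theta_j)\ge L_i\Big\},\qquad \inf\emptyset=\infty. \tag{2}$$
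Define
$$Z(t)=b+\sum_j\beta_j(t\wedge\theta_j),\qquad \ell_i(t)=L_i+\beta_it.$$
Then $\theta_i$ is the first time at which $Z\ge\ell_i$. The slope of $Z$ is the total speed of the agents that have not yet stopped. Moving forward from one stop to the next shows that (2) has exactly one solution. At most one $\theta_i$ is infinite.

The total effort and the probability that the lock is acquired are
$$X=\sum_i\beta_i(\theta_i\wedge T),\qquad \psi(\nu)=1-e^{-X}.$$
Multiplying $b$, $T$ and all levels by $\delta>0$ multiplies the thresholds and $X$ by $\delta$. We call this *scaling by $\delta$*.

**Anchored games:** The game is *anchored* if $\theta_n>T$, and agent $n$ is then the *anchor*. This holds whenever $c_n$ is large enough. The forward construction does not depend on $L_n$ until $Z$ meets $\ell_n$, so an anchored game may be analysed with $L_n=\infty$. Conversely, if $X$ is computed with $L_n=\infty$, any finite $L_n>b+X$ gives an anchored game with the same $\theta_i\wedge T$.

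**Lemma 1.** *The threshold policies $\theta_i\wedge T$ form a Nash equilibrium (NE). In an anchored game this is the only NE among all measurable policies, up to null sets.*

The proof is in the Appendix. It does not use the uniqueness statement of [1].

### A. Important results

Fix the speeds, the rewards and $T$. The *number of regimes* is the least number of intervals (single points allowed) that partition the $b$-axis so that every $\theta_i\wedge T$ is affine in $b$ on each interval. It is the number of cases in an explicit affine solution of (2). Let $\mathrm{Reg}(n,\kappa)$ be its maximum over games with $n$ agents and speed ratio at most $\kappa$.

**Theorem 1 [Number of regimes].** *For all $n\ge2$ and $\kappa\ge1$,*
$$\tfrac14\min\{2^n,\kappa\}\ \le\ \mathrm{Reg}(n,\kappa)\ \le\ n^8\min\{2^n,\kappa\}.$$

The regimes can have entirely different outcomes.

**Theorem 2 [Oscillation].** *For all $n\ge2$ and $0<\varepsilon<1/2$ there is an $n$-agent game, anchored for every $\nu\in[1,e^\varepsilon]$, with costs $\nu_1<\dots<\nu_{2^{n-1}}$ in this interval such that $\psi(\nu_k)\ge1-\varepsilon$ for odd $k$ and $\psi(\nu_k)\le\varepsilon$ for even $k$.*

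The pattern of outcomes can also be programmed. We identify an input of a circuit with the integer that has these binary digits.

**Theorem 3 [Simulation of circuits].** *Let $C$ be a circuit with $I\ge1$ inputs and $G\ge1$ two-input NOR gates, and let $r\ge1$ be an integer given in unary. One can construct in logarithmic space a game with $2I+4G+4$ agents and rational data, and an integer $\nu_0$, with the following property. For every integer $0\le x<2^I$, the game is anchored at cost $\nu_0+x$, and*
$$|\psi(\nu_0+x)-C(x)|\le2^{-r}.$$

**Corollary 4.** *In (i) and (ii), the data are rational numbers written in binary.*

*(i) For anchored games, distinguishing $\psi\ge3/4$ from $\psi\le1/4$ is P-complete under logspace reductions.*

*(ii) Given a game and a range of integer costs at which it is anchored, it is NP-hard to distinguish whether some cost in the range gives $\psi\ge3/4$ or all give $\psi\le1/4$.*

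*(iii) Consider circuits with input $b$, arbitrary real constants, binary gates $+,-,\times,\div$ (never dividing by zero) and tests $u\mapsto\mathbf 1\{u>0\}$. Any such circuit that outputs $\mathbf 1\{\psi>1/2\}$ on $[0,\varepsilon]$ for the game of Theorem 2 has depth greater than $\sqrt{2n}-3/2$.*

The last result shows where monotonicity first fails.

**Theorem 5 [Monotonicity].** *Let a game with speed ratio $\kappa$ be anchored on an interval of costs. On that interval:*

*(i) if $\kappa\le2$, every threshold $\theta_i\wedge T$ is non-increasing in $\nu$;*

*(ii) if $\kappa\le3+2\sqrt2$, then $\psi$ is non-increasing in $\nu$.*

*For every larger $\kappa$, the corresponding statement fails in an anchored game with three agents.*

The lower bounds carry over to the model of [1] with any number of locks, by giving the later locks reward zero and letting $\psi$ refer to the first lock. The upper bounds are for one lock.

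## III. Stopping orders

Agents with $L_i\le b$ stop at time $0$ and play no further part. Number the others, for the moment, in the order in which they stop. Let $R_k$ be the total speed of the agents after the $k$-th. For every agent except the last, (2) reads
$$\theta_k=\frac{L_k-b_{k-1}}{R_k},\qquad b_k=b_{k-1}+\beta_k\theta_k,\qquad b_0=b. \tag{3}$$
We call $b_k$ the *intercept*, since $Z(t)=b_k+R_kt$ between the $k$-th stop and the next.

Conversely, suppose that for a proposed order (3) gives a non-negative, non-decreasing sequence, and that the final intercept is at most the level of the last agent. Then these values solve (2), because the sum in (2) increases strictly up to each proposed threshold. The last agent has threshold $\infty$ unless the final intercept equals its level, in which case it stops with its predecessor.

**Lemma 2.** *Let $L_n=\infty$ and $S=\sum_i\beta_i$. Then $\theta_1,\dots,\theta_{n-1}$ are continuous and piecewise affine in $(b,L_1,\dots,L_{n-1})$. If each of these parameters changes by at most $\xi$, then $X$ changes by at most $2\xi S/\beta_n$.*

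For $\beta_i>\beta_j$, let $t_{ij}=(L_j-L_i)/(\beta_i-\beta_j)$ be the time at which $\ell_i$ and $\ell_j$ cross.

**Lemma 3.** *If $\beta_i>\beta_j$ and $\theta_i>0$, then $\theta_j-\theta_i$ has the same sign (positive, zero or negative) as $t_{ij}-\theta_i$.*

Both proofs are in the Appendix.

Now let $b<\min_iL_i$, so that all thresholds are positive. Order the agents by threshold, breaking ties by putting faster agents first and then by index. By Lemma 3,
$$\text{if }\beta_i>\beta_j,\text{ then } i\text{ precedes }j\iff\theta_i\le t_{ij}. \tag{4}$$
Two agents of equal speed have parallel lines, so their order does not depend on $b$.

Call an agent *heavy* if its speed exceeds the total speed of the agents that follow it. The last agent is heavy. The heavy agents $d_1,d_2,\dots$ appear in order of strictly decreasing speed. *Block $h$* consists of the agents after $d_{h-1}$, up to and including $d_h$; block $1$ starts with the first agent.

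**Lemma 4.** *Let $b,b'<\min_iL_i$ have the same heavy agents, and let primes refer to $b'$. Suppose that either $h=1$ and $b'\ge b$, or $h>1$ and $\theta'_{d_{h-1}}\ge\theta_{d_{h-1}}$. Then $\theta'_i\le\theta_i$ for every $i$ in block $h$ of the order at $b'$.*

The proof is in the Appendix.

### A. Proof of the upper bound in Theorem 1

We first consider $b<\min_iL_i$.

*Step 1: there are at most $\min\{2^n,n^2\kappa\}$ sets of heavy agents.* When $d$ is heavy, (4) shows that its followers are $\{j:\beta_j<\beta_d,\ t_{dj}\ge\theta_d\}$. These sets are nested as $b$ varies. Let $F_d$ be the largest that occurs while $d$ is heavy, and let $F_d=\emptyset$ if $d$ is never heavy. Then $\sum_{j\in F_d}\beta_j<\beta_d$.

Every sequence of heavy agents satisfies $d_{h+1}\in F_{d_h}$. By induction on the length, at most $\beta_d/\min_i\beta_i\le\kappa$ sequences of a given length start at $d$ and satisfy this condition. There are $n$ starting points and $n$ lengths, which gives $n^2\kappa$. The bound $2^n$ is immediate.

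*Step 2: each heavy set occurs with at most $n^4/4$ orders.* Let $E$ be the set of $b$ with a given heavy set. Apply Lemma 4 repeatedly, exchanging $b$ and $b'$ at each step. This shows that every $\theta_{d_h}$ is monotone on $E$.

By (4), the order of $d_h$ and any slower agent changes at most once along $E$. Any other agent always precedes $d_h$. Hence $E$ splits into at most $\binom n2+1\le n^2/2$ parts on which the blocks are fixed.

On each part, Lemma 4 makes every threshold monotone. By (4), each pair then changes order at most once, so the part has at most $n^2/2$ orders.

*Step 3: each order gives at most $n+1$ regimes.* For a fixed order, the quantities in (3) are affine in $b$. The order occurs exactly when they satisfy the linear inequalities stated after (3), made strict where the tie-breaking rule requires. It therefore occurs on an interval.

On this interval the final intercept is at most the last level. Equality holds either everywhere or at no more than one endpoint. Truncating the first $n-1$ thresholds at $T$ adds at most $n-1$ cuts.

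The three steps give at most $n^7\min\{2^n,\kappa\}$ regimes for $b<\min_iL_i$. The same bound holds on the range where exactly $k\ge2$ agents have $L_i>b$, by deleting the others. The ranges with $k=0$ and $k=1$ contribute at most one regime each. Summing gives the upper bound. ∎

### B. Proof of Theorem 5

Take $L_n=\infty$. By Lemma 2 it suffices to check derivatives on each affine piece. With the numbering of (3),
$$\frac{db_k}{db}=\Pi_k:=\prod_{j\le k}\Big(1-\frac{\beta_j}{R_j}\Big),\qquad \frac{d\theta_k}{db}=-\frac{\Pi_{k-1}}{R_k}.$$
Normalize the smallest speed to $1$.

(i) If $k$ is not the anchor and $j<k$, then $R_j$ includes the speeds of both $k$ and the anchor. Thus $R_j\ge2\ge\beta_j$, and $\Pi_{k-1}\ge0$.

(ii) If exactly $k$ of the listed agents stop before $T$, then $X=b_k+R_kT-b$. We therefore need $\Pi_k\le1$.

Every factor of $\Pi_k$ lies in $[0,1)$, except that a heavy agent contributes a negative factor. Four negative factors would require speeds exceeding $1,2,4,8$, read backwards, which is impossible. So $\Pi_k>1$ requires exactly two negative factors, say at $j<l$.

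Put $u=\beta_l/R_l-1>0$. Then $R_j\ge\beta_l+R_l\ge2+u$, and
$$\Pi_k\le u\Big(\frac{\kappa}{2+u}-1\Big).$$
The right side is at most $1$ when $\kappa\le3+u+2/u$. This holds because $u+2/u\ge2\sqrt2$.

For sharpness, take speeds $(\kappa,\beta,1)$, levels $L_1=\beta+1$ and $L_2=\kappa+2$, a large $L_3$, and $T=3$. At $b=0$ we have $\theta_1=1$ and $\theta_2=2$, and this order persists nearby.

- If $\beta=1$, then $d\theta_2/db=\kappa/2-1$, which is positive for $\kappa>2$.
- If $\beta=1+\sqrt2$, then $\Pi_2=\sqrt2\,\big(\kappa/(2+\sqrt2)-1\big)$, which exceeds $1$ for $\kappa>3+2\sqrt2$. ∎

## IV. Oscillating games

Let $m=n-1$, $\eta=2^{-n}$ and $0<\alpha\le1/2$. The anchor has speed $\alpha$ and, for now, level $\infty$. For $0\le k\le m$ put
$$\beta_k=2^{m-k},\qquad s_k=1-\eta^k,\qquad L_k=\sum_{i=1}^k\beta_is_i,$$
and let $T=1+\eta^m/(3\alpha)$. The index $0$ defines an auxiliary line $\ell_0$ and is not an agent. Since $\beta_{k-1}=2\beta_k$,
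$$\ell_k(t)-\ell_{k-1}(t)=\beta_k(s_k-t). \tag{5}$$
So for $k<j$, the time $t_{kj}$ is the average of $s_{k+1},\dots,s_j$ with weights $\beta_{k+1},\dots,\beta_j$. With the convention $t_{kk}=s_k$, we get
$$t_{kk}<t_{k,k+1}<\dots<t_{km}<1,\qquad t_{kj}\le s_j. \tag{6}$$

The next lemma says that if the faster agents leave early enough, agent $j$ outlasts agents $j+1,\dots,m$ and searches until the deadline.

**Lemma 5.** *Let $1\le j\le m$ and $0\le t\le s_{j-1}$. Suppose that $\theta_i\le t$ for $1\le i<j$, that $\theta_j\ge t$, and that $Z(t)=\ell_{j-1}(t)$. Then $\theta_j\ge T$.*

**Proof.** After time $t$ the slope of $Z$ is at most $2\beta_j-1+\alpha\le\beta_{j-1}-1/2$. By (5), the margin $\mu=\ell_j-Z$ satisfies
$$\mu(u)\ge\beta_j(s_j-u)+(u-t)/2\qquad(u\ge t).$$
The right side is affine in $u$ and positive at $u=t$. At $u=1$ it is at least
$$\eta^{j-1}(1/2-\beta_j\eta)\ge\eta^{j-1}/4\ge\eta^m.$$
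Hence $\theta_j>1$ and $\mu(1)\ge\eta^m$.

By Lemma 3 and (6), agents $j+1,\dots,m$ stop before $j$. Let $1+\tau=\max\{1,\theta_{j+1},\dots,\theta_m\}$. On $[1,1+\tau]$ the margin falls at rate at most $\beta_j-1+\alpha$, so
$$\mu(1+\tau)\ge\mu(1)-\beta_j\tau.$$
If $\tau>0$, then $Z(1+\tau)=\ell_i(1+\tau)$ for some $j<i\le m$. Since $t_{ji}<1$, this gives
$$\mu(1+\tau)\ge(\beta_j-\beta_i)\tau\ge\beta_j\tau/2.$$
In either case $\mu(1+\tau)\ge\mu(1)/3$. From then on the only rival of $j$ is the anchor, and $\mu$ falls at rate $\alpha$. Thus $\theta_j\ge1+\eta^m/(3\alpha)$. ∎

A *$k$-passage* is a closed interval of values of $b$ with the following properties:

- throughout the interval, $\theta_i\le\theta_k$ for all $1\le i<k$;
- at one end, called *early*, $\theta_k\le s_k$;
- at the other end, called *late*, $\theta_k\ge T$.

**Lemma 6.** *(i) For $1\le j\le m$, the interval $[L_{j-1},L_j]$ is a $j$-passage whose left end is late.*

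*(ii) Traversing a $k$-passage from its early end to its late end, one meets in turn a $j$-passage for each $j=k+1,\dots,m$. These have disjoint interiors, and each is entered at its late end.*

**Proof.** (i) On this interval the agents $i<j$ have threshold $0$. At $b=L_j$ we have $\theta_j=0$. At $b=L_{j-1}$, Lemma 5 applies with $t=0$.

(ii) By Lemma 2, $\theta_k$ moves continuously from at most $t_{kk}$ to more than $t_{km}$. Let $J_j$ end at the first point where $\theta_k=t_{kj}$, and begin at the last earlier point where $\theta_k=t_{k,j-1}$. These intervals occur in the stated order and have disjoint interiors.

On $J_j$ we have $0<t_{k,j-1}\le\theta_k\le t_{kj}$. The definition of a $k$-passage, Lemma 3 and (6) give $\theta_i\le\theta_k\le\theta_j$ for all $i<j$.

At the end of $J_j$, Lemma 3 gives $\theta_j=t_{kj}\le s_j$. At its beginning, $t=\theta_k=t_{k,j-1}\le s_{j-1}$ satisfies $Z(t)=\ell_k(t)=\ell_{j-1}(t)$. Lemma 5 then gives $\theta_j\ge T$. ∎

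### A. Completing the proofs of Theorems 1 and 2

Call $b$ *high* if $\max_{1\le i\le m}\theta_i\ge T$, and *low* if $\max_{1\le i\le m}\theta_i<1$. Every late end is high, and the early end of an $m$-passage is low. Define $N_m=1$ and $N_k=\sum_{j>k}N_j$ for $k<m$. Then $\sum_{k=1}^mN_k=2^{m-1}$.

We claim that a $k$-passage, read from its late end, contains $2N_k$ successive points that are alternately high and low, starting with high. For $k=m$, take the two ends.

For $k<m$, start with the late end, which is high. By Lemma 6(ii) we then traverse $J_m,\dots,J_{k+1}$, each from its early end. By induction, $J_j$ supplies $N_j$ pairs (low, high). Dropping the final high point proves the claim.

By Lemma 6(i), the interval $[0,L_m]$ therefore contains $2^m=2^{n-1}$ increasing points that are alternately high and low, starting with high.

*Theorem 2.* At a high point, $X\ge T$. At a low point, $X<(2^m-1)+\alpha T<2^m$. Also $L_m<2^m$. Put $\delta=\varepsilon2^{-m}$, choose $\alpha$ so small that $\delta T\ge\ln(1/\varepsilon)$, and scale by $\delta$. The alternating points now lie in $[0,\varepsilon]$, with $\psi\ge1-\varepsilon$ at high points and $\psi\le\varepsilon$ at low points. Finally, give the anchor a level exceeding $b+X$ throughout $[0,\varepsilon]$. ∎

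*Lower bound in Theorem 1.* Take $\alpha=1/2$, so that the speed ratio is $2^{n-1}$, and give the anchor a sufficiently large finite level. The function $\max_{1\le i\le m}(\theta_i\wedge T)$ is convex on each regime. Hence a regime cannot contain two low points with a high point between them, and there are at least $2^{n-2}$ regimes.

For general $\kappa\ge2$, use this game with $n'=\min\{n,1+\lfloor\log_2\kappa\rfloor\}$ agents. Add $n-n'$ agents of speed $1$ and level $0$, who never search when $b\ge0$. This gives at least $2^{n'-2}\ge\frac14\min\{2^n,\kappa\}$ regimes. For $\kappa<2$ the bound is trivial. ∎

## V. Games that evaluate circuits

We first express a circuit as a sequence of folds of an interval. We then realize each fold with two agents.

**Lemma 7.** *Let $C$ be as in Theorem 3 and put $q=1+I+2G$. One can compute in logarithmic space dyadic rationals $w_1,\dots,w_q\in[0,1]$, of $O(q)$ bits each, such that for every integer $0\le x<2^I$ the sequence*
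$$z_0=x2^{-I},\qquad z_k=|z_{k-1}-w_k|$$
*stays in $[0,1]$ and ends with $z_q=2^{-q-1}(1-C(x))$.*

The proof is in the Appendix.

**A fold made of two agents.** Consider two agents with speeds $8\rho$ and $3\rho$ and levels $u+10$ and $u+15$ respectively. Let them be followed by agents of total speed $7\rho$. Suppose the intercept before them is $u+e$, with $|e|\le1$. Apply (3) with the order shown below.

| | First to stop | First threshold | Intercept in between | Second threshold |
|---|---|---|---|---|
| $e\ge0$ | speed $8\rho$ | $(1-e/10)/\rho$ | $u+8+e/5$ | $(1-e/35)/\rho$ |
| $e\le0$ | speed $3\rho$ | $(1-e/15)/\rho$ | $u+3+4e/5$ | $(1-4e/35)/\rho$ |

In both rows the two thresholds are non-decreasing and lie in $[0.9/\rho,\,1.2/\rho]$. In both rows the outgoing intercept is
$$u+11+\lambda|e|,\qquad\lambda=4/35. \tag{7}$$

### A. Proof of Theorem 3

*The game.* Put $v_0=0$ and $\Delta=\lambda^q2^{-q-1}$. For $1\le k\le q$ put
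$$\rho_k=(18/7)^{q-k},\qquad u_k=v_{k-1}+\lambda^{k-1}w_k,\qquad v_k=u_k+11.$$
Let $0<\alpha\le1$, to be fixed below. There are $2q+2=2I+4G+4$ agents:

- for each $k$, a pair with speeds $8\rho_k,3\rho_k$ and levels $u_k+10,u_k+15$;
- an output agent with speed $7-\alpha$ and level $v_q+\Delta+2\alpha$;
- an anchor with speed $\alpha$ and, for now, level $\infty$.

Take $T=2+\Delta/\alpha$ and $b=x2^{-I}$. Since $7\rho_{k-1}=18\rho_k$, the agents listed after pair $k$ have total speed $7\rho_k$. The total speed of all agents is $S=18\rho_1$.

*Its equilibrium.* Apply (3) to the pairs in the order $1,\dots,q$, and then to the output agent. Suppose the intercept before pair $k$ is $v_{k-1}+\lambda^{k-1}z_{k-1}$, as it is for $k=1$. This equals $u_k+e$ with $e=\lambda^{k-1}(z_{k-1}-w_k)\in[-1,1]$. By (7), the intercept after the pair is $v_k+\lambda^kz_k$.

After the last pair the intercept is therefore $v_q+\Delta(1-C(x))$. The output agent has threshold
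$$2+C(x)\,\Delta/\alpha.$$
All these thresholds are non-decreasing, since $1.2/\rho_k<0.9/\rho_{k+1}$ and $1.2/\rho_q<2$. Hence they solve (2).

Let $\Lambda=12q+18$. Since $v_q\le12q$, the number $b$ and all finite levels lie in $[0,\Lambda]$. The pairs contribute at most $12q+1$ to $X$, and the anchor contributes at most $3$. Thus
$$X\le\Lambda\ \text{ if }C(x)=0,\qquad 6\Delta/\alpha\le X\le\Lambda+7\Delta/\alpha\ \text{ if }C(x)=1.$$

*Rational data.* Put $\delta=2^{-12q-2r}$ and $\alpha=\delta\Delta/r$, and scale by $\delta$. Now $X\le\delta\Lambda$ if $C(x)=0$, and $6r\le X\le\delta\Lambda+7r$ if $C(x)=1$.

Replace each finite reward $e^{\delta L_i}$ by $1+\delta L_i$, and the cost $e^{\delta b}$ by $1+\delta b$. Each logarithm changes by at most $\delta^2\Lambda^2/2$. Since $q\ge4$, we have $\Lambda^2\le2^{4q}$, $S\le2^{3q}$ and $1/\Delta\le2^{5q}$. Also $r\le2^{r-1}$. By Lemma 2, $X$ changes by at most
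$$\delta^2\Lambda^2S/\alpha=\delta\Lambda^2Sr/\Delta\le2^{-r-1}.$$
Moreover $\delta\Lambda\le2^{-r-1}$. Hence $X\le2^{-r}$ if $C(x)=0$, and $r\le X\le7r+1$ if $C(x)=1$. In both cases $|\psi-C(x)|\le2^{-r}$.

Give the anchor the reward $3^{7r+2}$. Its level exceeds $\ln\nu+X$, so the game is anchored. Finally, multiply the cost and all rewards by $\nu_0=2^I/\delta$, which does not change the equilibrium. The cost becomes $\nu_0+x$, and no other parameter depends on $x$.

All numerators and denominators have $O(q+r)$ bits. They are obtained by iterated addition and multiplication of integers, which can be done in logarithmic space [11]. ∎

### B. Proof of Corollary 4

(i) Evaluating a NOR circuit is P-complete [12], so Theorem 3 with $r=2$ gives hardness.

For membership in P, put $L_n=\infty$ and round $b$ and the other levels to rationals within $\beta_n/(20S)$. Run the forward construction exactly. Bit lengths stay polynomial, because (3) is an affine recursion with coefficients of polynomial length. By Lemma 2 this gives $X$ within $0.1$, which separates $X\le\ln(4/3)$ from $X\ge\ln4$.

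(ii) Apply Theorem 3 with $r=2$ to circuit satisfiability, with the costs $\nu_0,\dots,\nu_0+2^I-1$.

(iii) By induction, a node at depth $k$ is a rational function of degree at most $2^k$, without poles, on each of at most $M_k$ intervals, where $M_0=1$. An arithmetic gate at most doubles the number of intervals. A test splits each interval into at most $2^{k+1}+1$ parts. We may therefore take $M_{k+1}=2^{k+2}M_k$, so that $M_D=2^{D(D+3)/2}$.

The output takes only the values $0$ and $1$, so it is constant on each of its intervals. Theorem 2 then gives $D(D+3)/2\ge n-1$, and so $(D+3/2)^2>2n$. ∎

## VI. Numerical example

A large reversal is visible with three agents. Take speeds $(30,5,1)$, levels $(0.37,\,0.62,\,10)$ and $T=0.3$. Recursion (3) gives the following values, and the game is anchored in every row.

| $\ln\nu$ | $\theta_1$ | $\theta_2$ | $X$ | $\psi$ (rounded) |
|---|---|---|---|---|
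| 0 | 0.27 | 0.02 | 8.50 | 1.00 |
| 0.31 | 0.01 | 0.01 | 0.65 | 0.48 |
| 0.37 | 0 | 0.25 | 1.55 | 0.79 |
| 0.62 | 0 | 0 | 0.30 | 0.26 |

Between the second and third rows the cost rises by about 6%. This removes agent 1, whose brief but intense search had discouraged agent 2. Agent 2 then searches 25 times longer, and the acquisition probability rises from $0.48$ to $0.79$.

## Conclusions

We studied how the equilibrium of the one-lock acquisition game depends on the search cost. Up to factors polynomial in $n$, its worst-case number of regimes is the speed ratio, capped at $2^n$. The short description available for equal speeds thus extends to polynomial speed ratios and, in the worst case, no further. For arbitrary speeds, no polylogarithmic-time parallel algorithm with polynomially many processors approximates the acquisition probability, unless NC = P. Our hardness results concern the exact equilibrium and use exponentially different speeds and finely tuned rewards. We make no claim about the hardness of finding approximate equilibria.

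## Appendix

**Proof of Lemma 1.** Fix the policies of the rivals of $i$. The function $f_i$ in (1) is continuous and non-increasing. For $y\ge0$ let $\sigma_y=\inf\{t:f_i(t)\le y\}\wedge T$, and put $F=1-e^{-\bar a_i}$. Then
$$\phi_i=\int_0^\infty F(\sigma_y)\,dy-\int_0^T\max\{-f_i,0\}\,dF.$$
We have $F(t)\le1-e^{-\beta_it}$, and $\sigma_y\uparrow\sigma_0$ as $y\downarrow0$. The threshold policy at $\sigma_0$ optimizes both terms. It follows that $a_i$ is a best response exactly when $a_i=\beta_i$ almost everywhere on $\{f_i>0\}$ and $a_i=0$ almost everywhere on $\{f_i<0\}$. The policies given by (2) satisfy this condition, so they form an NE.

Now take any NE of an anchored game, and let $t^*=\inf\{t:f_n(t)\le0\}\wedge T$. Agent $n$ searches at full speed until $t^*$, so every other $f_i$ is strictly decreasing on $[0,t^*]$. On this interval, each agent therefore searches at full speed while $f_i>0$ and does not search afterwards. The profile thus follows the forward construction of (2) up to $t^*$. Since $\theta_n>T$, this gives $f_n(t^*)>0$. Hence $t^*=T$. ∎

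**Proof of Lemma 2.** Choose a set of non-anchor agents that stop at time $0$, and an order of the other agents with the anchor last. Require $L_i\le b$ for the chosen set, and require that (3) give a non-negative, non-decreasing sequence. This defines a closed polyhedron of parameters on which the thresholds are affine. Finitely many such polyhedra cover the parameter space. Since (2) has a unique solution, the formulas agree on overlaps. This proves the first assertion.

Within one polyhedron, number the agents as in (3), let primes denote the changed values, and put
$$e_k=2\xi+\sum_{j\le k}\beta_j|\theta_j'-\theta_j|.$$
By (3), $|\theta'_k-\theta_k|\le e_{k-1}/R_k$. Hence
$$e_k\le e_{k-1}(1+\beta_k/R_k)=e_{k-1}R_{k-1}/R_k.$$
The product telescopes, so the final $e_k$ is at most $2\xi S/\beta_n$. This bounds the change in $X$. For a general change, split the segment joining the two parameter vectors among the polyhedra. ∎

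**Proof of Lemma 3.** We have $\ell_i<\ell_j$ before $t_{ij}$ and $\ell_i>\ell_j$ after it. Suppose $\theta_i$ is finite. Then $Z<\ell_i$ on $[0,\theta_i)$ and $Z(\theta_i)=\ell_i(\theta_i)$.

- If $\theta_i<t_{ij}$, then $Z<\ell_j$ on $[0,\theta_i]$, so $\theta_j>\theta_i$.
- If $\theta_i=t_{ij}$, then $Z$ first meets $\ell_j$ at $\theta_i$.
- If $\theta_i>t_{ij}$, then $Z(\theta_i)>\ell_j(\theta_i)$, so $\theta_j<\theta_i$.

If $\theta_i=\infty$, then $\theta_j$ is finite and the claim holds as well. ∎

**Proof of Lemma 4.** If $h=1$, put $t_0=0$. Otherwise put $d=d_{h-1}$ and $t_0=\theta'_d$, which is finite. We first show that
$$Z(t_0)\le Z'(t_0),\quad\text{and } Z<\ell_i\text{ on }[0,t_0)\text{ for all }i\text{ in blocks }\ge h\text{ at }b'. \tag{8}$$
For $h=1$ this is immediate. For $h>1$, agent $d$ is heavy, so the slope of $Z$ after $\theta_d$ is less than $\beta_d$. Hence $Z\le\ell_d$ everywhere, and $Z(t_0)\le\ell_d(t_0)=Z'(t_0)$. If $i$ follows $d$ at $b'$, then $\beta_i<\beta_d$, and (4) gives $t_0\le t_{di}$. So $Z\le\ell_d<\ell_i$ on $[0,t_0)$. This proves (8).

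Let $A(t)=\{i:\theta_i>t\}$, and define $A'(t)$ likewise. Let
$$t_1=\sup\{t\ge t_0:\ Z\le Z'\text{ on }[t_0,t]\}.$$
We claim that $t_1\ge\theta'_{d_h}$. Suppose not.

For $i\in A'(t_1)$, we have $Z<\ell_i$ on $[0,t_0)$ by (8), and $Z\le Z'<\ell_i$ on $[t_0,t_1]$. Thus $A'(t_1)\subseteq A(t_1)$. By the definition of $t_1$, the two curves meet at $t_1$ and $Z$ has the larger right slope there. So $K=A(t_1)\setminus A'(t_1)$ is not empty. Let $k$ be its last member in the order at $b$.

The curve $Z'$ meets $\ell_k$ at $\theta'_k\le t_1$, while $Z'(t_1)=Z(t_1)<\ell_k(t_1)$. By concavity, the right slope of $Z'$ at $t_1$ is less than $\beta_k$. That is,
$$\sum_{i\in A'(t_1)}\beta_i<\beta_k.$$
Every agent that follows $k$ at $b$ belongs to $A(t_1)\setminus K=A'(t_1)$. Hence $k$ is heavy at $b$.

However, no heavy agent belongs to $K$. The agents $d_1,\dots,d_{h-1}$ have stopped by $t_0$ at $b$, so they are not in $A(t_1)$. The agents $d_h,d_{h+1},\dots$ are in $A'(t_1)$. This contradiction proves the claim.

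Finally, let $i$ be in block $h$ at $b'$. Then $\theta'_i\le t_1$, so $Z\le Z'<\ell_i$ on $[t_0,\theta'_i)$. Together with (8), this gives $\theta_i\ge\theta'_i$. ∎

**Proof of Lemma 7.** Let $x_1,\dots,x_I$ be the input nodes, most significant first. Let $g_1,\dots,g_G$ be the gates in topological order, with output $g_G$. Write $\sigma(v)=1$ if node $v$ is true and $\sigma(v)=-1$ if it is false.

Put $U=4^{G+1}$, and give gate $g_l$ the place value $\pi_l=4^{G+1-l}$. For a node $v$, let $W(v)$ be the sum of the place values of the gates it feeds, counted once per wire. Set $W(g_G)=1$.

We work with integers and rescale at the end. Start from $2Ux$, and let the first weight be $(2^I-1)U+\sum_l\pi_l-1$. The first fold gives $|y|$, where
$$y=U\sum_{j=1}^I2^{I-j}\sigma(x_j)+\sum_{l=1}^Ga_l\pi_l+a_0,\qquad a_1=\dots=a_G=-1,\quad a_0=1.$$
For $y\ne0$, folding $|y|$ with weight $w$ gives the absolute value of $y-\operatorname{sgn}(y)\,w$. We follow this signed recursion.

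The digits $a_0,\dots,a_G$ will always lie in $[-3,3]$. Their total contribution is then less than $U$ in absolute value, and the contribution of the digits below place $\pi_l$ is less than $\pi_l$. So $y$ always has the sign of its leading non-zero term.

*Inputs.* For $j=1,\dots,I$ in turn, the sign of $y$ is $\sigma(x_j)$. Use the weight $2^{I-j}U+W(x_j)$. This removes the leading term and subtracts $\sigma(x_j)$ from the digit of each gate fed by $x_j$, once per wire.

*Gates.* For $l=1,\dots,G$ in turn, the leading digit is $a_l=-1-\sigma(v)-\sigma(v')$, where $v,v'$ feed $g_l$. It equals $1$ if both are false, and $-1$ or $-3$ otherwise. So the sign of $y$ is $\sigma(g_l)$. Use the weight $2\pi_l+W(g_l)$. This subtracts $\sigma(g_l)$ from the digits fed by $g_l$ (from $a_0$ if $l=G$) and leaves $a_l=\pm1$. Then use the weight $\pi_l$, which makes $a_l=0$.

After these $q=1+I+2G$ folds,
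$$y=a_0=1-\sigma(g_G)=2(1-C(x)).$$
Throughout, $|y|<2^IU$. The first weight is less than $2^IU$, and each later weight is the distance between two consecutive values of $y$. So all values and weights lie in $[0,2^{I+1}U]$. Dividing them by $2^{I+1}U=2^{q+2}$ gives the statement. Each weight is an explicit sum read from the wiring of $C$, so it is computable in logarithmic space. ∎
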